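# SECOND ORDER RATES FOR THE BERNSTEIN-VON MISES THEOREM AND THE BAYES ESTIMATOR OF VOLATILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the parameter $\theta$ in $dY_t=b_tdt+\sqrt\theta\sigma_tdW_t$ when $Y$ and $\sigma$ are observed at the times $i/n$ in $[0,1]$. The Itô processes $b,\sigma$, their coefficients and $1/\sigma$ have bounded moments of all orders, and three of the coefficients are Hölder continuous of order $\alpha\le1/2$ in every $L^p$. No Malliavin differentiability is assumed. We correct the Gaussian quasi-likelihood on blocks of $k$ observations, $6\le k\le\sqrt n$. For a bounded parameter interval and smooth priors and losses, on the cube root scale, the quasi-posterior is normal up to $O(1/n)$ and the Bayes estimator satisfies a nonuniform Berry-Esseen bound of order $n^{-1/2}(k/n)^\alpha$. The coverage error of Jeffreys credible bounds is at most of this order. The case $\alpha=1/2$ contains the model for which the rate $n^{-1/2}$ was known, and gives the rate $\sqrt k/n$ at efficiency $1-1/k$. Lower bounds show that the exponent of $n$ is optimal for every $\alpha$, and that for $\alpha=1/2$ the dependence on the efficiency is optimal too.

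2020 *Mathematics Subject Classification.* 60F05, 62E20, 62F12, 62F15, 62M05.

*Key words and phrases.* Bernstein-von Mises theorem, Bayes estimator, nonuniform Berry-Esseen bound, volatility, coverage error, minimax lower bound.

## 1. Introduction and Preliminaries

The Bernstein-von Mises theorem matches the posterior law of a normalized estimation error with its sampling law, so that credible sets are approximate confidence sets. For independent observations it is due to Le Cam [14], and rates were found by Hipp and Michel [8] and Strasser [19, 20]. Drift parameters of diffusions were treated by Prakasa Rao [18] and Bose [3], and quasi-Bayes estimators of volatility by Uchida and Yoshida [21]. For the model (1.1) below, Bishwal [1, Theorems 2.5 and 3.11] gives the rate $n^{-1/2}$ for the quasi-posterior and for the law of the Bayes estimator, assuming three Malliavin derivatives of the coefficients. He also asks for nonuniform rates.

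The closest earlier result beyond this order is that of Yoshida [24], who expanded the law of the quasi maximum likelihood estimator (QMLE) in this model up to $o(n^{-1/2})$ by Malliavin calculus. For mixed normal limits see [17, 25], and for realized volatility see also [9]. Mykland [15] expanded martingales against smooth test functions. Fukasawa [5] recently avoided Malliavin calculus in first order expansions for stochastic volatility models.

The term of order $n^{-1/2}$ in Yoshida's expansion involves the unobserved drift, and no choice of prior removes it. We remove it by correcting the quasi-likelihood on blocks of $k$ observations. Under the conditions (M1), (M2) below, and those of Section 2 on the parameter set, prior and loss, we obtain the following.

- On the cube root scale the quasi-posterior is normal up to $O(1/n)$. Jeffreys credible bounds have coverage error $O(\varepsilon_n)$, where $\varepsilon_n=n^{-1/2}(k/n)^\alpha$ (Theorem 2.2).
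- On the same scale the Bayes estimator satisfies a nonuniform Berry-Esseen bound of order $\varepsilon_n$ (Theorem 3.2). In the model of [1] this is $\sqrt k/n$. For the uncorrected estimator we get a nonuniform bound of order $n^{-1/2}$ and its exact leading term.
- Every procedure with asymptotic efficiency $\kappa>0$ has worst case error at least of order $n^{-1/2-\alpha}$, and at least of order $\kappa^2n^{-1}(1-\kappa)^{-1/2}$ (Theorem 4.1). For $\alpha=1/2$ and $\kappa=1-1/k$ this matches the upper bound.

Several ingredients are known. Locally centred returns appear in Mykland and Zhang [16] and Laurent and Shi [13], and autocovariances are used to measure drift in [12]. The cube root is due to Wilson and Hilferty [23]; see [6] for power transforms of realized volatility. Posterior expansions and the matching property of the Jeffreys prior are classical [11, 22]. Our telescoping argument is Lindeberg's, refined by a concentration bound in the spirit of Bolthausen [2]. Minimax coverage errors were studied in other models in [4, 7].

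Let $B$ be a finite dimensional Brownian motion for a filtration $(\mathcal F_t)$, with first coordinate $W$. The model is
$$dY_t=b_tdt+\sqrt\theta\,\sigma_tdW_t,\qquad t\in[0,1],\tag{1.1}$$
$$db_t=b_t^{[0]}dt+b_t^{[1]}\cdot dB_t,\qquad d\sigma_t=\sigma_t^{[0]}dt+\sigma_t^{[1]}\cdot dB_t,$$
with progressively measurable coefficients. We observe $(Y_{t_i},\sigma_{t_i})$ at $t_i=ih$, $0\le i\le n$, where $h=1/n$, and write $\Delta_iY=Y_{t_i}-Y_{t_{i-1}}$. Fix $\alpha\in(0,1/2]$ and finite constants $L=(L_p)_{p\ge2}$. We assume throughout that, for all $p\ge2$ and $s,t\in[0,1]$:

(M1) $\|f_t\|_p\le L_p$ for $f=b,\ b^{[0]},\ b^{[1]},\ \sigma,\ 1/\sigma,\ \sigma^{[0]},\ \sigma^{[1]}$.

(M2) $\|f_t-f_s\|_p\le L_p|t-s|^\alpha$ for $f=b^{[1]},\ \sigma^{[0]},\ \sigma^{[1]}$.

Denote this class of pairs $(b,\sigma)$ by $\mathcal C(\alpha,L)$. Conditions (1.38)–(1.42) of [1], taken for all $p$, imply (M1) and (M2) with $\alpha=1/2$ and $B=W$.

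The true value $\theta$ lies in a compact set $K\subset(0,\infty)$, and $q\ge1$ is arbitrary. Constants $C$ may depend on $q,\alpha,L,K$, the dimension of $B$, and later on the prior and the loss. They never depend on $n$, $k$, $x$, $\theta\in K$ or $(b,\sigma)\in\mathcal C(\alpha,L)$. A random variable is $\mathcal O(a)$ if its $L^p$ norm is at most $C_pa$ for every $p$. We write $\Phi,\phi$ for the standard normal distribution function and density, and $H_d,f_d$ for those of $\chi^2_d$.

Up to a constant, the Gaussian quasi-log-likelihood [1, (1.2)] is
$$-\frac n2\Big(\log\vartheta+\frac{\widehat\theta_n}\vartheta\Big),\qquad \widehat\theta_n=\sum_{i=1}^n\Big(\frac{\Delta_iY}{\sigma_{t_{i-1}}}\Big)^2 .$$
Let $6\le k\le\sqrt n$ and $m=\lfloor n/k\rfloor$. Split $\{1,\dots,n\}$ into consecutive blocks $I_1,\dots,I_m$ of sizes $k_1\in[k,2k)$ and $k_2=\dots=k_m=k$. Put $d_j=k_j-1$ and
$$Q_j=\frac1h\sum_{i\in I_j}\frac{\Delta_iY}{\sigma_{t_{i-1}}^2}\Big\{\frac{d_j}{k_j}\Delta_iY-\frac2{k_j}\sum_{l\in I_j,\ l>i}\Delta_lY\Big\},\qquad V_j=\frac{d_j}{k_j}\sum_{i\in I_j}\frac{\sigma_{t_{i-1}}^2+\sigma_{t_i}^2}{2\sigma_{t_{i-1}}^2}.\tag{1.2}$$
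For constant $\sigma$, $Q_j$ is a residual sum of squares and $V_j$ is its number of degrees of freedom. The *corrected* QMLE and quasi-log-likelihood are
$$\widehat\theta=\frac{\sum_jQ_j}{\sum_jV_j},\qquad \mathbb H(\vartheta)=-\frac\nu2\Big(\log\vartheta+\frac{\widehat\theta}\vartheta\Big),\qquad \nu=\sum_jd_j=n-m.\tag{1.3}$$
With $\xi_i=h^{-1/2}\Delta_iW$ and block means $\bar\xi_j$, let $X_j=\sum_{i\in I_j}(\xi_i-\bar\xi_j)^2$.

We treat the *classical* case in the same notation. There we take $k=6$ and set
$$Q_j=h^{-1}\sum_{i\in I_j}(\Delta_iY/\sigma_{t_{i-1}})^2,\qquad V_j=d_j=k_j,\qquad X_j=\sum_{i\in I_j}\xi_i^2,$$
so that $\nu=n$ and $\widehat\theta=\widehat\theta_n$.

Let $[s_{j-1},s_j]$ be the time interval of block $j$ and $\mathcal G_j=\mathcal F_{s_j}$. In both cases $X_j$ has the law $\chi^2_{d_j}$ and is independent of $\mathcal G_{j-1}$. Let $b^W$ be the first coordinate of $b^{[1]}$, and put
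$$\delta=\frac kn,\qquad \varepsilon_n=\frac{\delta^\alpha}{\sqrt n},\qquad F=\frac{b^2}{\theta\sigma^2}+\frac{b^W}{\sqrt\theta\sigma},\qquad G=\frac{\sigma^{[0]}}\sigma+\frac{|\sigma^{[1]}|^2}{2\sigma^2},\qquad \gamma=E\int_0^1(F_t+G_t)dt.$$
Note that $\varepsilon_n\ge1/n$.

**Lemma 1.1.** *For $\mu\in[1/2,2]$ let $R_j=Q_j/\theta-X_j-\mu(V_j-d_j)$ and $\bar R_j=E[R_j\mid\mathcal G_{j-1}]$.*

*(a) $R_j=A_j+\mathcal O(\delta^{1/2+\alpha})$, where $A_j=\mathcal O(\delta^{1/2})$ and $E[A_j\mid\mathcal G_{j-1},X_j]=0$.*

*(b) There is a $\sigma$-field $\mathcal H_j\supset\mathcal G_{j-1}$, independent of $X_j$, such that $A_j=a_j(\sqrt{X_j})$ for a polynomial $a_j$ of degree at most three. Its coefficients are $\mathcal H_j$-measurable and have conditional mean zero given $\mathcal G_{j-1}$.*

*(c) In the corrected case $\bar R_j=\mathcal O(\delta^{1+\alpha}+|\mu-1|\delta)$. In the classical case $\bar R_j=k_jh(F+G)_{s_{j-1}}+\mathcal O(\delta^{1+\alpha})$.*

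**Theorem 1.2.** *Let $U=\sqrt{\nu/2}\,(\widehat\theta/\theta-1)$ and $\mathcal E_n(x)=P(U\le x)-H_\nu(\nu+\sqrt{2\nu}\,x)$. Then $U=\mathcal O(1)$, and the following hold for all real $x$.*

*(a) In the corrected case, $|\mathcal E_n(x)|\le C\varepsilon_n(1+|x|)^{-q}$.*

*(b) In the classical case, $|\mathcal E_n(x)|\le Cn^{-1/2}(1+|x|)^{-q}$. Moreover, for fixed $(\theta,b,\sigma)$,*
$$\sup_x(1+|x|)^q\,\big|\sqrt{2n}\,\mathcal E_n(x)+\gamma\phi(x)\big|\to0 .$$

*Proof of Lemma 1.1.* Dividing $Y$ and $b$ by $\sqrt\theta$, we may take $\theta=1$. Fix a block, call its initial time $s$, and drop the index $j$. Write $k$ for $k_j$, which changes $\delta$ by a factor at most two. Renumber so that $t_i=s+ih$, and put $E_i=E[\,\cdot\mid\mathcal F_{t_i}]$ and
$$z_i=\frac{\Delta_iY}{\sqrt h\,\sigma_{t_{i-1}}},\qquad v_i=\frac12\Big(1+\frac{\sigma_{t_i}^2}{\sigma_{t_{i-1}}^2}\Big),\qquad w_l=\sum_{i<l}\frac{\sigma_{t_{l-1}}}{\sigma_{t_{i-1}}}z_i .$$
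In the corrected case
$$Q=\frac dk\sum_iz_i^2-\frac2k\sum_lz_lw_l,\qquad V=\frac dk\sum_iv_i .$$
By (M1) and (M2), the processes $b/\sigma$, $\rho=\sigma^{[1]}/\sigma$, $F$ and $G$ are $\alpha$-Hölder in every $L^p$.

*Part (c).* The drift of $\sigma^2$ is $2\sigma^2G$. Hence, for $t\in[t_{i-1},t_i]$,
$$E_{i-1}[\sigma_t^2/\sigma_{t_{i-1}}^2]=1+2(t-t_{i-1})G_s+\mathcal O(h\delta^\alpha).$$
Let $\bar Y_t=\int_s^t\sigma_{[v]}^{-2}dY_v$, where $[v]$ is the last grid point before $v$. Then $\bar Y_t=\mathcal O(\delta^{1/2})$ on the block. For $u\le t$ in the block, the product formula gives
$$E[b_t(\bar Y_t-\bar Y_u)\mid\mathcal F_u]=\int_u^tE\Big[\frac{b_v^2+\sigma_vb_v^W}{\sigma_{[v]}^2}+(\bar Y_v-\bar Y_u)b_v^{[0]}\,\Big|\,\mathcal F_u\Big]dv=(t-u)\big(F_s+\mathcal O(\delta^\alpha)\big).\tag{1.4}$$
By Itô's formula,
$$E_{i-1}z_i^2=h^{-1}\int_{t_{i-1}}^{t_i}E_{i-1}\big[\sigma_t^2/\sigma_{t_{i-1}}^2+2b_t(\bar Y_t-\bar Y_{t_{i-1}})\big]dt.$$
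Therefore
$$E_{i-1}z_i^2=1+h(F_s+G_s)+\mathcal O(h\delta^\alpha),\qquad E_{i-1}v_i=1+hG_s+\mathcal O(h\delta^\alpha).\tag{1.5}$$
This settles the classical case.

Next, $z_lw_l=h^{-1}\Delta_lY\,\bar Y_{t_{l-1}}$ and $E_{l-1}\Delta_lY=hb_{t_{l-1}}+\mathcal O(h^2)$. So (1.4) with $u=s$ gives $E_0[z_lw_l]=(l-1)hF_s+\mathcal O(\delta^{1+\alpha})$. Since $\frac2k\sum_l(l-1)=d$, the terms in $F_s$ cancel in $E_0Q$. Thus $E_0Q$ and $E_0V$ both equal $d(1+hG_s)+\mathcal O(\delta^{1+\alpha})$, and $\bar R=(1-\mu)dhG_s+\mathcal O(\delta^{1+\alpha})$.

*Part (a).* For $u\le t$ we have
$$(\sigma_t/\sigma_u)^{\pm1}=1\pm\rho_u\cdot(B_t-B_u)+\mathcal O((t-u)^{1/2+\alpha}).\tag{1.6}$$
Put $\eta_i=h^{-1}\int_{t_{i-1}}^{t_i}(B_t-B_{t_{i-1}})dW_t$ and $e_i=b_s/\sigma_s+\rho_s\cdot\eta_i$. Then
$$z_i=\xi_i+\sqrt h\,e_i+\mathcal O(\sqrt h\,\delta^\alpha),\qquad v_i=1+\rho_s\cdot\Delta_iB+\mathcal O(\sqrt h\,\delta^\alpha).\tag{1.7}$$
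When the increments of $B$ change sign, $\xi_i$ changes sign and $\eta_i$ does not. Hence $E_{i-1}[\xi_ie_i]=0$. The variables $z_i^2-\xi_i^2-2\sqrt h\,\xi_ie_i$ and $v_i-1-\rho_s\cdot\Delta_iB$ are $\mathcal O(\sqrt h\,\delta^\alpha)$, and by (1.5) their conditional means are $\mathcal O(h)$. By Burkholder's inequality their sums over the block are $\mathcal O(\delta^{1/2+\alpha})$. In the classical case we take $A=2\sqrt h\sum_i\xi_ie_i$.

For the cross terms, (1.6) and (1.7) give
$$\sum_{i<l}\frac{\sigma_s}{\sigma_{t_{i-1}}}z_i=\sum_{i<l}\big\{\xi_i-\xi_i\,\rho_s\cdot(B_{t_{i-1}}-B_s)+\sqrt h\,e_i\big\}+\mathcal O(\sqrt k\,\delta^{1/2+\alpha}).$$
Here we split $z_i=\xi_i+(z_i-\xi_i)$, using Burkholder's inequality for the first part and the triangle inequality for the second. Multiplying by $\sigma_{t_{l-1}}/\sigma_s$ yields $w_l=w_l^0+w_l^1+\mathcal O(\sqrt k\,\delta^{1/2+\alpha})$, where
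$$w_l^0=\sum_{i<l}\xi_i=\mathcal O(\sqrt k),\qquad w_l^1=\sum_{i<l}\big\{\sqrt h\,e_i+\xi_i\,\rho_s\cdot(B_{t_{l-1}}-B_{t_{i-1}})\big\}=\mathcal O(\sqrt{k\delta}).$$
All three terms are $\mathcal F_{t_{l-1}}$-measurable. Splitting $z_l$ in the same way, we get
$$\frac1k\sum_lz_lw_l=\frac1k\sum_l\big(\xi_lw_l^0+\xi_lw_l^1+\sqrt h\,e_lw_l^0\big)+\mathcal O(\delta^{1/2+\alpha}).$$
Since $X=\frac dk\sum_i\xi_i^2-\frac2k\sum_l\xi_lw_l^0$, the expansion of $R$ holds with
$$A=\frac dk\sum_i\big(2\sqrt h\,\xi_ie_i-\mu\rho_s\cdot\Delta_iB\big)-\frac2k\sum_l\big(\xi_lw_l^1+\sqrt h\,e_lw_l^0\big).$$
The same two inequalities give $A=\mathcal O(\delta^{1/2})$ in both cases. The increments of $B$ on the block are independent of $\mathcal F_s$, and changing their sign sends $(X,A)$ to $(X,-A)$. Hence $E[A\mid\mathcal F_s,X]=0$.

*Part (b).* Write $\xi=\bar\xi\mathbf 1+\sqrt X\,\mathbf u$ in the corrected case and $\xi=\sqrt X\,\mathbf u$ in the classical case, with $|\mathbf u|=1$. Let $\mathcal H$ be generated by $\mathcal F_s$, $\mathbf u$, the Brownian bridges of $W$ on the cells of the block, the increments of the other coordinates of $B$ on the block, and, in the corrected case, $\bar\xi$. It is independent of $X$.

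The first coordinate of $\eta_i$ is $(\xi_i^2-1)/2$. The others are affine in $\xi_i$ with $\mathcal H$-measurable coefficients, as is seen by integrating by parts and splitting $W$ into its bridge and its linear part. So $A=a(\sqrt X)$, where $a$ has degree at most three and integrable $\mathcal H$-measurable coefficients. By (a), the polynomial $E[a(\cdot)\mid\mathcal F_s]$ vanishes at $\sqrt X$. As $\sqrt X$ has a density and is independent of $\mathcal F_s$, this polynomial is zero. □

*Proof of Theorem 1.2.* Put $T_j=\sum_{i\le j}X_i$ and $S_j=T_j+\sum_{i\le j}R_i$. Since $R_i=\mathcal O(\delta^{1/2})$, $\bar R_i=\mathcal O(\delta)$ and $m\le1/\delta$, Burkholder's inequality gives
$$S_j-T_j=\mathcal O(1).\tag{1.8}$$
For $\mu=1$ we get $\sum_j(Q_j/\theta-V_j)=S_m-\nu=\mathcal O(\sqrt n)$. As $\sum_jV_j\ge\nu/2$, this proves $U=\mathcal O(1)$.

Let $M=n^{1/(8q+72)}$. For $|x|>M$, Markov's inequality gives $|\mathcal E_n(x)|\le Cn^{-1}(1+|x|)^{-q}$. We may therefore assume that $|x|\le M$ and $n$ is large. Put $y=\nu+\sqrt{2\nu}\,x$ and choose $\mu=y/\nu\in[1/2,2]$. Then $\{U\le x\}=\{S_m\le y\}$. Let $\nu_j=\sum_{i>j}d_i$ and $H_0=1_{[0,\infty)}$. Because $X_j$ is independent of $S_{j-1}$, telescoping gives
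$$\mathcal E_n(x)=\sum_{j=1}^mE\big[H_{\nu_j}(y-S_{j-1}-X_j-R_j)-H_{\nu_j}(y-S_{j-1}-X_j)\big].\tag{1.9}$$
Let $\Psi(u)=(1+|u|)^{-4q}$. Stirling's formula gives, for $d\ge5$ and $i=0,1$,
$$|f_d^{(i)}(u)|\le Cd^{-(i+1)/2}\,\Psi\big((u-d)/\sqrt d\big).\tag{1.10}$$

*Step 1: the terms with $j<m$.* Let $\Psi_j=\Psi((y-T_j-\nu_j)/\sqrt{\nu_j})$. We have $E\Psi_j\le C\sqrt{\nu_j/n}$. This is trivial if $\nu_j\ge\nu/2$, and otherwise the density of $T_j$ is at most $Cn^{-1/2}$. Also $\Psi_j\le\Psi(x-(T_j-ET_j)/\sqrt{2\nu})$ and $\Psi(u+v)\le\Psi(u)/\Psi(v)$, so $E\Psi_j\le C\Psi(x)$. Combining the two bounds,
$$\|\Psi_j\|_2\le C(\nu_j/n)^{1/8}(1+|x|)^{-q}.\tag{1.11}$$
Consider the points within distance $|S_{j-1}-T_{j-1}|+|R_j|+|X_j-d_j|$ of $y-T_j$. This distance is $\mathcal O(\sqrt k)$, and $\nu_j\ge k-1$. By (1.10), the supremum of $|f_{\nu_j}^{(i)}|$ over these points is at most $\nu_j^{-(i+1)/2}\Psi_j\,\mathcal O(1)$.

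By Taylor's formula, the expression inside the $j$th expectation in (1.9) is thus
$$-A_jf_{\nu_j}(y-S_{j-1}-X_j)-(R_j-A_j)f_{\nu_j}(y-S_{j-1}-d_j)+\nu_j^{-1}\Psi_j\,\mathcal O(\sqrt k\,\delta^{1/2+\alpha}).$$
The remainder comes from $R_j^2+|R_j-A_j||X_j-d_j|$. The first term has mean zero by Lemma 1.1(a). The second has mean $-\Gamma_j$, where
$$\Gamma_j=E\big[\bar R_jf_{\nu_j}(y-S_{j-1}-d_j)\big],\qquad |\Gamma_j|\le C\|\bar R_j\|_4\,\nu_j^{-1/2}(1+|x|)^{-q}.\tag{1.12}$$
Since $\nu_j=(m-j)d_m$,
$$\sum_{j<m}\nu_j^{-1}(\nu_j/n)^{1/8}\le\frac Ck,\qquad \sum_{j<m}\nu_j^{-1/2}\le\frac C{\delta\sqrt n}.\tag{1.13}$$
By (1.11), the remainders contribute at most $Ck^{-1/2}\delta^{1/2+\alpha}(1+|x|)^{-q}=C\varepsilon_n(1+|x|)^{-q}$.

*Step 2: the last term.* Here the test function is an indicator, and we use Lemma 1.1(b). Drop the index $m$ and put $\zeta=y-S_{m-1}$. We must bound $P(X+R\le\zeta)-P(X\le\zeta)$.

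Let $\Lambda=E[|A|\mid\mathcal H]=\mathcal O(\delta^{1/2})$. The density of $\sqrt X$ is bounded below on $[\sqrt d,\sqrt d+1]$, uniformly in $d\ge5$. Equivalence of norms on cubic polynomials therefore gives
$$|a(r)|+|a'(r)|\le C\Lambda(1+|r-\sqrt d|)^3,\qquad r\in\mathbb R.\tag{1.14}$$
Define
$$\Omega_0=\{|X-d|\le M\sqrt k,\ |R-A|\le M\delta^{1/2+\alpha},\ \Lambda\le M\delta^{1/2}\},\qquad J=\{|\zeta-d|\le2M\sqrt k\}.$$
Then $P(\Omega_0^c)\le C_pn^{-p}$ for all $p$. By (1.8) and the density bound for $T_{m-1}$, $P(J)\le CM\sqrt{k/n}$. On $\Omega_0$, (1.14) gives $|R|\le CM^4\delta^{1/2}\le1$. So the events $\{X+R\le\zeta\}$ and $\{X\le\zeta\}$ agree on $\Omega_0\setminus J$.

On $J$ put $A_*=a(\sqrt{\zeta^+})$. This variable is $\mathcal H$-measurable, has conditional mean zero given $\mathcal G_{m-1}$, and satisfies $|A_*|\le CM^3\Lambda$. Suppose that at a point of $\Omega_0\cap J$ exactly one of $X+R\le\zeta$ and $X+A_*\le\zeta$ holds. Then $|X-\zeta|\le CM^4\delta^{1/2}$, so $|\sqrt X-\sqrt{\zeta^+}|\le CM^2\delta^{1/4}$. By (1.14),
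$$|X+A_*-\zeta|\le|R-A_*|\le M\delta^{1/2+\alpha}+CM^6\delta^{3/4}\le CM^6\delta^{1/4+\alpha}.$$
Given $\mathcal H$, the variable $X$ lies in an interval of this length with probability at most $CM^6\delta^{1/4+\alpha}k^{-1/2}$.

Finally, condition on $\mathcal H$ and expand $H_d$. The linear term has mean zero, so
$$\big|P(J,\,X+A_*\le\zeta)-P(J,\,X\le\zeta)\big|\le Ck^{-1}E[1_JA_*^2]\le CM^8\delta k^{-1}P(J)+Cn^{-2}.$$
Altogether the last term of (1.9) is at most $CM^9\delta^{1/4}\varepsilon_n+Cn^{-2}$ in absolute value. Since $\delta^{1/4}\le n^{-1/8}=M^{-q-9}$, we have proved
$$\Big|\mathcal E_n(x)+\sum_{j<m}\Gamma_j\Big|\le C\varepsilon_n(1+|x|)^{-q},\qquad |x|\le M.\tag{1.15}$$

*Step 3: the main term.* In the corrected case Lemma 1.1(c) gives $\|\bar R_j\|_4\le C(1+|x|)\delta^{1+\alpha}$. As $q$ is arbitrary, (a) follows from (1.12), (1.13) and (1.15). In the classical case $\|\bar R_j\|_4\le C\delta$, which gives the first claim of (b).

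For the second claim, set
$$g_n(t,x)=\sqrt{2n}\,E\big[(F+G)_{s_{j-1}}f_{\nu_j}(y-S_{j-1}-d_j)\big],\qquad t\in[s_{j-1},s_j),\ j<m,$$
and $g_n=0$ on the last block. The same estimates give $|g_n(t,x)|\le C(1-t)^{-1/2}$ and $\sqrt{2n}\sum_{j<m}\Gamma_j=\int_0^1g_n(t,x)dt+O(h^\alpha)$.

Fix $t\in(0,1)$. The sum $(2n)^{-1/2}\sum_{i\le nt}(\xi_i^2-1)$ converges stably to a $N(0,t)$ variable independent of $\mathcal F_1$ (see [10, Chapter 5]). By (1.8), so does $(S_{j-1}-ET_{j-1})/\sqrt{2n}$. The function $u\mapsto\sqrt{2n}f_{\nu_j}(\nu_j+\sqrt{2n}\,u)$ converges uniformly to the $N(0,1-t)$ density. Hence $g_n(t,x_n)\to\phi(x)E(F_t+G_t)$ whenever $x_n\to x$.

By dominated convergence, $\sqrt{2n}\,\mathcal E_n\to-\gamma\phi$ locally uniformly. The first claim of (b), with $q+1$ in place of $q$, controls large $|x|$. □

## 2. Second Order Rate in the Bernstein-von Mises Theorem

Let $\Theta\supset K$ be a bounded open interval with $\overline\Theta\subset(0,\infty)$. Fix a compact interval $K'\subset\Theta$ containing $K$ in its interior. Since $U=\mathcal O(1)$,
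$$P(\widehat\theta\notin K')\le C_pn^{-p}\quad\text{for every }p.\tag{2.1}$$
We impose the following conditions on the prior density $\lambda$ and the loss $D(a,\vartheta)$, writing $D_{ij}=\partial_a^i\partial_\vartheta^jD$.

(A) $\lambda$ is positive and of class $C^2$ on $\overline\Theta$.

(B) $D$ is of class $C^4$ on $\overline\Theta^2$, $D(\vartheta,\vartheta)<D(a,\vartheta)$ for $a\ne\vartheta$, and $D_{20}(\vartheta,\vartheta)>0$.

The quasi-posterior $\mathcal R_n$ has density proportional to $\exp(\mathbb H(\vartheta))\lambda(\vartheta)$ on $\Theta$. It is well defined even on the rare event $\widehat\theta\le0$. Put
$$\tau=\sqrt{\frac2{9\nu}},\qquad Z(\vartheta)=\frac{(\widehat\theta/\vartheta)^{1/3}-1}\tau,\qquad \omega(t)=4+\frac{3t\lambda'(t)}{\lambda(t)},$$
with the real cube root. The Jeffreys prior $\lambda(\vartheta)\propto1/\vartheta$ has $\omega=1$.

**Lemma 2.1.** *Under (A), if $\widehat\theta=t\in K'$, the density $p$ of $Z(\vartheta)$ under $\mathcal R_n$ satisfies*
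$$\int(1+|z|)^q\,|p(z)-\phi(z+\omega(t)\tau)|\,dz\le C/n.\tag{2.2}$$
*The same bound, with $\omega=1$, holds for the density of $((\chi^2_\nu/\nu)^{1/3}-1)/\tau$.*

*Proof.* Put $r=1+\tau z$ and $g(r)=3\log r-r^3+1$. The first density is proportional to
$$\psi(z)=\exp(\nu g(r)/2)\,r^{-4}\,\frac{\lambda(tr^{-3})}{\lambda(t)}\,1\{tr^{-3}\in\Theta\},$$
and the second to $\psi(z)=\exp(\nu g(r)/2)\,r^{-1}1\{r>0\}$.

We have $g(1)=g'(1)=g'''(1)=0$ and $g''\le g''(1)=-9$. Also $\exp(g(r)/2)/r$ is bounded. So $\psi(z)\le C\exp(-z^2/4)$ in both cases. For $|z|\le\nu^{1/8}$ and large $\nu$, Taylor's formula gives
$$\log\psi(z)=-z^2/2-\omega(t)\tau z+O((1+z^4)/\nu).$$
Hence $\int(1+|z|)^q|\psi(z)-\sqrt{2\pi}\,\phi(z+\omega(t)\tau)|dz\le C/\nu$. Normalizing $\psi$ proves the lemma. □

**Theorem 2.2.** *Assume (M1), (M2) and (A), and use the corrected quasi-likelihood with $6\le k\le\sqrt n$.*

*(a) With probability at least $1-Cn^{-q}$, the quasi-posterior density $p_n$ of $Z(\vartheta)+\omega(\widehat\theta)\tau$ satisfies*
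$$\int(1+|z|)^q\,|p_n(z)-\phi(z)|\,dz\le\frac Cn .$$

*(b) At the true value, for all real $x$,*
$$|P(Z(\theta)+\tau\le x)-\Phi(x)|\le\frac{C\varepsilon_n}{(1+|x|)^q}.$$

*(c) For the Jeffreys prior, the $u$-quantile $\theta_n(u)$ of $\mathcal R_n$ satisfies*
$$\sup_{0<u<1}|P(\theta\le\theta_n(u))-u|\le C\varepsilon_n .$$

*Proof.* Part (a) follows from (2.1) and Lemma 2.1.

For (b), observe that
$$\{Z(\theta)\le x\}=\{U\le x'\},\qquad x'=x\,(1+\tau x+\tau^2x^2/3).\tag{2.3}$$
The last factor is at least $1/4$, and $\nu+\sqrt{2\nu}\,x'=\nu(1+\tau x)^3$. By Theorem 1.2(a) and the second part of Lemma 2.1, $P(Z(\theta)\le x)$ is within $C\varepsilon_n(1+|x|)^{-q}$ of $\Phi(x+\tau)$. This is (b).

For (c), $\theta\le\theta_n(u)$ holds exactly when $\mathcal R_n(\vartheta\le\theta)\le u$. If $\widehat\theta\in K'$, then $Z$ is decreasing, and (2.2) shows that $\mathcal R_n(\vartheta\le\theta)$ is within $C/n$ of $\Phi(-Z(\theta)-\tau)$. By (b), the distribution function of the last variable is within $C\varepsilon_n$ of the uniform one. Now use (2.1). □

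Part (a) is a Laplace approximation and holds for the classical quasi-posterior too. The correction is needed for (b) and (c), which make the sampling law agree with the posterior law beyond the order $n^{-1/2}$.

## 3. Second Order Rate for the Bayes Estimator

A Bayes estimator $\widetilde\theta$ is a measurable minimizer over $\overline\Theta$ of $\mathcal D(a)=\int D(a,\vartheta)\mathcal R_n(d\vartheta)$. As in [1, 20], we first compare it with the QMLE. Put
$$\beta(t)=4+\frac{2t\lambda'(t)}{\lambda(t)}-\frac{tD_{12}(t,t)}{D_{20}(t,t)}.$$
Under (A) and (B) this is a Lipschitz function.

**Lemma 3.1.** *Under (A) and (B), on the event $\widehat\theta\in K'$,*
$$\big|\widetilde\theta-\widehat\theta-\widehat\theta\beta(\widehat\theta)/\nu\big|\le Cn^{-3/2}.$$

*Proof.* Let $t=\widehat\theta$. On $\Theta$ we have
$$\vartheta-t=t\{(1+\tau Z)^{-3}-1\}=t(-3\tau Z+6\tau^2Z^2)+O(\tau^3|Z|^3).$$
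By Lemma 2.1,
$$\int(\vartheta-t)\,d\mathcal R_n=t\tau^2(3\omega(t)+6)+O(\tau^3),\qquad \int(\vartheta-t)^2d\mathcal R_n=9t^2\tau^2+O(\tau^3),$$
and the third absolute moment is $O(\tau^3)$.

Thus $\mathcal D(a)=D(a,t)+O(\tau)$ and $\mathcal D''(a)=D_{20}(a,t)+O(\tau)$, uniformly in $a$ and $t$. By (B) and compactness, $\widetilde\theta-t\to0$ uniformly. For large $n$ it follows that $\mathcal D'(\widetilde\theta)=0$ and that $\mathcal D''$ is bounded away from zero between $t$ and $\widetilde\theta$.

On the diagonal $D_{10}=0$, and so $D_{11}=-D_{20}$ there. Expanding $D_{10}(t,\cdot)$ gives
$$\mathcal D'(t)=-D_{20}(t,t)\,t\tau^2(3\omega(t)+6)+\tfrac92D_{12}(t,t)\,t^2\tau^2+O(\tau^3)=-D_{20}(t,t)\frac{t\beta(t)}\nu+O(\tau^3).$$
The mean value theorem gives first $\widetilde\theta-t=O(\tau^2)$, and then the assertion. □

Put
$$\widetilde U=\sqrt{\frac\nu2}\,\frac{\widetilde\theta-\theta}\theta,\qquad \Phi_\nu(x;c)=\Phi(x)-\frac{\phi(x)}{\sqrt{2\nu}}\Big(c+\frac23(x^2-1)\Big).$$

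**Theorem 3.2.** *Assume (M1), (M2), (A) and (B).*

*(a) For the corrected quasi-likelihood with $6\le k\le\sqrt n$ and all real $x$,*
$$\big|P(\widetilde U\le x)-\Phi_\nu(x;\beta(\theta))\big|\le\frac{C\varepsilon_n}{(1+|x|)^q},\tag{3.1}$$
$$\bigg|P\bigg(\sqrt{\frac{9\nu}2}\Big\{\Big(\frac{\widetilde\theta}\theta\Big)^{1/3}-1\Big\}-\frac{\beta(\theta)-2/3}{\sqrt{2\nu}}\le x\bigg)-\Phi(x)\bigg|\le\frac{C\varepsilon_n}{(1+|x|)^q}.\tag{3.2}$$
*When $\alpha=1/2$, $\varepsilon_n=\sqrt k/n$.*

*(b) For the classical quasi-likelihood, $|P(\widetilde U\le x)-\Phi(x)|\le Cn^{-1/2}(1+|x|)^{-q}$. For fixed $(\theta,b,\sigma)$,*
$$\sup_x(1+|x|)^q\,\big|P(\widetilde U\le x)-\Phi_n(x;\beta(\theta)+\gamma)\big|=o(n^{-1/2}).$$

*Proof.* The second part of Lemma 2.1 yields
$$|H_\nu(\nu+\sqrt{2\nu}\,x)-\Phi_\nu(x;0)|\le Cn^{-1}(1+|x|)^{-q}.\tag{3.3}$$
Indeed, for $|x|\le\nu^{1/8}$ use $((1+3\tau x)^{1/3}-1)/\tau=x-\tau x^2+O(\tau^2|x|^3)$. For larger $|x|$ use Markov's inequality.

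Since $\Theta$ is bounded, $|\widetilde U|\le C_1\sqrt n$. For $|x|>C_1\sqrt n$ the probability in (3.1) is zero or one, and Gaussian tail bounds suffice. Let $|x|\le C_1\sqrt n$. By (2.1), the event $\widehat\theta\notin K'$ then has probability at most $Cn^{-1}(1+|x|)^{-q}$. Outside it, Lemma 3.1 gives
$$|\widetilde U-U-\beta(\theta)/\sqrt{2\nu}|\le C(1+|U|)/n .$$
Hence, outside that event and for large $n$,
$$\{U\le x_-\}\subset\{\widetilde U\le x\}\subset\{U\le x_+\},\qquad x_\pm=x-\frac{\beta(\theta)}{\sqrt{2\nu}}\pm\frac{C(1+|x|)}n .$$
Apply Theorem 1.2 and (3.3) at $x_\pm$, and note that $\Phi_\nu(x_\pm;c)=\Phi_\nu(x;c+\beta(\theta))+O(n^{-1}(1+|x|)^{-q})$ for bounded $c$. This proves (3.1) and (b).

Finally, apply (3.1) at the point $x'$ of (2.3). By Taylor's formula,
$$\Phi_\nu(x';\beta(\theta))=\Phi\Big(x-\frac{\beta(\theta)-2/3}{\sqrt{2\nu}}\Big)+O\big(n^{-1}(1+|x|)^{-q}\big),$$
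which gives (3.2). □

For example, the posterior mean under $\lambda(\vartheta)\propto\vartheta^{-5/3}$ has $\beta=2/3$, so the centring term in (3.2) vanishes.

If $\sigma=1$ and $b$ is constant, then $\gamma=b^2/\theta$. By (b), no approximation free of the drift is accurate to $o(n^{-1/2})$ for the classical Bayes estimator, whatever prior and loss satisfying (A) and (B) are used.

## 4. Optimality of the Rate of Convergence

Write $P_{\theta,b,\sigma}$ for the law of the data when $Y_0=0$, and $P_\theta^0$ for the case $b=0$, $\sigma=1$. Fix $\theta$. We say that events $\mathcal A_n$ determined by the data have *efficiency* $\kappa\in(0,1]$ at level $\Phi(z)$ if
$$P^0_{\theta(1+u\sqrt{2/n})}(\mathcal A_n)\to\Phi(z+u\sqrt\kappa)\qquad\text{for every }u\in\mathbb R.\tag{4.1}$$
If an estimator $\theta_n^*$ is regular in this submodel, with $\sqrt n(\theta_n^*-\theta)$ asymptotically $N(0,2\theta^2/\kappa)$, then $\{\theta_n^*>\theta\}$ satisfies (4.1) with $z=0$.

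In the same submodel $\nu\widehat\theta/\theta$ is exactly $\chi^2_\nu$. So for fixed $k$ the events $\{\widetilde\theta>\theta\}$ and $\{\theta_n(u)\ge\theta\}$ of the corrected procedure have efficiency $\lim\nu/n=1-1/k$.

**Theorem 4.1.** *Let $L_p\ge\sqrt p$ for all $p\ge2$, let (4.1) hold, and put*
$$\mathrm{osc}_n=\sup_{(b,\sigma)\in\mathcal C(\alpha,L)}\big|P_{\theta,b,\sigma}(\mathcal A_n)-P_\theta^0(\mathcal A_n)\big|.$$
*There is $c>0$, depending only on $\theta$, such that*
$$\liminf_n n^{1/2+\alpha}\,\mathrm{osc}_n\ge c\,\phi(z)\sqrt\kappa,\qquad \liminf_n n\,\mathrm{osc}_n\ge\frac{c\,\phi(z)\,\kappa^2}{\sqrt{1-\kappa}}.$$
*For $\kappa=1$ the second lower limit is infinite.*

Any approximation to $P_{\theta,b,\sigma}(\mathcal A_n)$ that does not depend on $(b,\sigma)$, such as a nominal coverage level, has worst case error at least $\mathrm{osc}_n/2$.

*Proof.* In all models used below $\sigma_{t_i}=1$, and the data reduce to the centred Gaussian vector $\xi=(\Delta_iY/\sqrt{\theta h})_{i\le n}$. Under $P^0_\theta$, to which expectations refer, its covariance is $I$.

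Let $\mathcal L$ be the likelihood ratio for the covariance $I+\Xi$, where the Hilbert-Schmidt norm satisfies $\|\Xi\|\le1/2$. Then $E\mathcal L^2=\det(I-\Xi^2)^{-1/2}$ and $E[\mathcal L(\xi\xi^\top-I)]=\Xi$. Therefore
$$E\big(\mathcal L-1-\tfrac12(\xi^\top\Xi\xi-\operatorname{tr}\Xi)\big)^2=\det(I-\Xi^2)^{-1/2}-1-\tfrac12\|\Xi\|^2\le C\|\Xi\|^4.\tag{4.2}$$

Fix $\ell>0$ and put
$$g(j)=\int_0^1\!\!\int_0^1\exp(-|j+t-s|/\ell)\,ds\,dt,\qquad v^2=\sum_{j\ne0}g(j)^2,$$
$$N_n=\frac1{\sqrt{2n}}\sum_i(\xi_i^2-1),\qquad N_n'=\frac1{v\sqrt{2n}}\sum_{i\ne l}g(i-l)\xi_i\xi_l .$$
These two variables are uncorrelated and bounded in $L^2$. Truncating the lag and using the central limit theorem for finitely dependent sequences, we see that they converge jointly to independent standard normal variables $N,N'$.

Every subsequence has a further subsequence along which $(1_{\mathcal A_n},N_n,N_n')$ converges in law to some $(\varphi,N,N')$. It suffices to argue along it. The likelihood ratios in (4.1) equal $\exp(uN_n-u^2/2+o_P(1))$ and are uniformly integrable. Hence $E[\varphi\exp(uN-u^2/2)]=\Phi(z+u\sqrt\kappa)$, so that
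$$E\varphi=\Phi(z),\qquad E[\varphi N]=\sqrt\kappa\,\phi(z).$$
Since $0\le\varphi\le1$, every standard normal variable $N''$ satisfies $E[\varphi N'']\le E[N''1\{N''>-z\}]=\phi(z)$. Applying this to the unit linear combinations of $N$ and $N'$ gives
$$|E[\varphi N']|\le\sqrt{1-\kappa}\,\phi(z).\tag{4.3}$$

*First bound.* Take $b=0$ and $\sigma_t=1+\frac1{20}h^{1+\alpha}\sin^2(\pi t/h)$. This pair belongs to $\mathcal C(\alpha,L)$, and $\Xi=\frac1{20}h^{1+\alpha}(1+o(1))I$. By (4.2),
$$n^{1/2+\alpha}\big(P_{\theta,b,\sigma}(\mathcal A_n)-P^0_\theta(\mathcal A_n)\big)\to\frac{\sqrt\kappa\,\phi(z)}{20\sqrt2}.$$

*Second bound.* Take $\sigma=1$ and the rapidly mean reverting drift
$$b_t=\sqrt{\ell h}\int_0^t\exp\Big(-\frac{t-s}{\ell h}\Big)dW_s.\tag{4.4}$$
Here $b^{[1]}$ is constant with $|b^{[1]}|=\sqrt{\ell h}$, and $b^{[0]}=-b/(\ell h)$ is centred Gaussian with variance at most $1/2$. So the pair belongs to $\mathcal C(\alpha,L)$ for $n\ge\ell$. Since $0\le\operatorname{Cov}(b_s,b_t)\le(\ell h)^2\exp(-|t-s|/(\ell h))$, direct integration gives
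$$\Xi_{il}=\sqrt{\ell/\theta}\;h^{3/2}g(i-l)\,(1+o(1)),$$
uniformly in $i,l$. In particular $\|\Xi\|=O(1/n)$. By (4.2) and (4.3),
$$n\big(P_{\theta,b,\sigma}(\mathcal A_n)-P^0_\theta(\mathcal A_n)\big)\to\sqrt{\frac\ell{2\theta}}\,E\big[\varphi\,(g(0)N+vN')\big]\ge\sqrt{\frac\ell{2\theta}}\,\phi(z)\big(g(0)\sqrt\kappa-v\sqrt{1-\kappa}\big).\tag{4.5}$$

It remains to choose $\ell$. For $\ell\ge1$ we have $g(0)\ge\exp(-1)$, and Jensen's inequality gives $v^2\le\int\exp(-2|t|/\ell)dt=\ell$. For $\ell\le1$ we have $g(0)\ge2\ell\exp(-1)$ and $g(j)\le\ell^2\exp(1-|j|)$ for $j\ne0$. So there is an absolute constant $C_0$ with
$$g(0)\ge\min(1,\ell)/C_0,\qquad v\le C_0\sqrt\ell\,g(0)\qquad\text{for all }\ell>0.$$
If $\kappa<1$, take $\ell=\kappa/(4C_0^2(1-\kappa))$. The last bracket in (4.5) is then at least $g(0)\sqrt\kappa/2$, which is at least a constant times $\kappa^{3/2}$. This gives the second bound. If $\kappa=1$, let $\ell\to\infty$. □

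**Remarks**

(1) Let $\alpha=1/2$. For fixed $k$, Theorems 2.2, 3.2 and 4.1 show that the best uniform error at efficiency $1-1/k$ has exact order $\sqrt k/n$, with constants free of $k$. If $k\to\infty$ slowly, the corrected Bayes estimator is fully efficient and its rate is arbitrarily close to $1/n$. Full efficiency and a uniform error $O(1/n)$ cannot be had together.

(2) The drifts (4.4) also satisfy the Malliavin bounds (1.41) of [1], uniformly in $n$. The second lower bound therefore persists under those conditions.

(3) Our conditions on $(b,\sigma)$ are weaker than those of [1]. On the other hand, we take $\Theta$ bounded, and we ask for more smoothness of the prior and the loss in order to identify the terms of order $n^{-1/2}$.

(4) For $\alpha<1/2$ we prove optimality of the exponent of $n$ only, and not of the dependence on $k$. Several parameters and models with random Fisher information are not treated here.
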